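\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The statistical price of nonlinearity in inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much accuracy can be lost, in an inverse problem with Gaussian white noise, when a linear operator is replaced by a known nonlinear one satisfying the tangential cone condition. For every symmetric convex parameter set and every seminorm loss, the worst minimax risk is, up to constants, the error of optimal recovery under an adversarial noise whose norm is the minimax prediction rate. A single operator attains this bound for all losses and all noise levels. For sparse signals, point values and smooth functionals, the gap with the linear problem is a power of the sample size. On the usual smoothness classes we obtain the corresponding formula under range invariance. On these classes we also show that an operator of degree two, satisfying both conditions, attains the tangential cone bound up to a logarithmic factor.
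\end{abstract}

\maketitle

\section{Introduction}

Most indirect measurements depend on the unknown in a nonlinear way, whereas most of what is known about the optimal treatment of noise concerns linear operators. The usual bridge between the two is an assumption which keeps the operator close to its linearization. This article measures what such an assumption is worth in a statistical model.

We want to recover $x_0$ from
\begin{equation}\label{model}
y=F(x_0)+n^{-1/2}\xi ,
\end{equation}
where $X,Y$ are separable Hilbert spaces, $x_0$ lies in a given set $K\subset X$, the operator $F:K\to Y$ is known, and $\xi$ is a standard Gaussian white noise on $Y$. Gaussian regression on a fixed design is the case where $Y=\R^n$ carries the empirical norm.

For a linear operator $F=T$, precise answers are available. The minimax risk of a linear functional is of order $\omega(n^{-1/2})$, where $\omega$ is its modulus of continuity with respect to $\|T\cdot\|$ (Donoho \cite{D94}). Sparse signals are recovered at the optimal rate by thresholding \cite{D95}.

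For nonlinear operators, the deterministic theory relies on the tangential cone condition or on range invariance \cite{HNS,KNS}. When the noise has norm at most $\delta$, the first of these makes the nonlinearity harmless: whatever the loss, the best possible error is of order $\omega(\delta)$, as it is for $T$. Loubes and Lude\~na \cite{LL} asked what nonlinearity costs when the noise is random. They work under range invariance, measure the error in the norm of $X$, and find the rate of the linear problem. Linear rates have since been obtained for Tikhonov regularization in Hilbert scales \cite{HP}, for Gauss--Newton iterations \cite{BHM}, for Besov and $\ell^1$ penalties \cite{HM,RBHR}, and for differential equations which reduce to a linear problem \cite{KSV}. Each of these results concerns particular losses and parameter sets. Rates which differ from those of a fixed linearization are known when the derivative degenerates or changes its nature within the parameter set \cite{RS,LCH}.

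The one method which applies in general has two steps: estimate $F(x_0)$ at the optimal prediction rate $\delta_n$, then apply a stability estimate \cite{NGW,Ni}. It gives the bound $\omega(\delta_n)$. For a linear operator this is often wasteful, since $\delta_n$ is much larger than $n^{-1/2}$. One might expect that a finer method would also remove the waste when $F$ is close to $T$.

Our goal is to show that no such method exists. We prove three results.
\begin{itemize}
\item Under the tangential cone condition, the worst minimax risk is of order $\omega(\delta_n)$, for every $T$, every symmetric convex $K$ and every seminorm loss (Theorem \ref{main}). It is attained, for all losses and all $n$ at once, by an operator $F(x)=\lambda(x)Tx$ with a scalar gain $\lambda$ as close to $1$ as we wish. In particular the rates of thresholding are lost (Corollary \ref{besov}).
\item Under range invariance, on the usual smoothness classes, the same formula holds with the norm of $X$ in place of the prediction norm (Theorem \ref{range}). A single coefficient of $x_0$ can then be as hard to estimate as the whole of $x_0$.
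\item On these classes, the bound $\omega(\delta_n)$ is attained up to a power of $\log n$ by a \emph{quadratic} operator satisfying both conditions (Theorem \ref{quad}). So the phenomenon does not come from a lack of differentiability.
\end{itemize}

The new part of these statements is the lower bounds. The upper bounds follow from the entropy method of Le Cam and Birg\'e \cite{Bi} and from the projection argument of \cite{LL}; we prove them for completeness. The closest earlier lower bounds concern nonlinear functionals of a directly observed signal, for which the parametric rate may fail \cite{BR,Ne,KL}. From Nemirovski \cite{Ne} we borrow the idea of hiding information in labels attached to the points of a packing. Here the label acts as a gain, which is why one operator serves for every loss. A quadratic operator has far too few coefficients to store such labels, and Theorem \ref{quad} needs a different construction.

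Section \ref{spres} gives the framework. Section \ref{sworst} computes the worst case risk under each of the two conditions, and Section \ref{squad} treats quadratic operators. The probabilistic lemmas are gathered in Section \ref{sapp}.

\section{Presentation of the problem}\label{spres}

\subsection{General assumptions}
We fix a bounded linear operator $T:X\to Y$ and a constant $0<c_T\le 1/2$. The initial guess is taken as the origin of $X$.
\begin{description}
\item[PS parameter set] $K$ is convex, $K=-K$, and $TK$ is totally bounded and different from $\{0\}$.
\end{description}
This assumption is in force throughout. The operator $F$ will satisfy one or both of the following conditions, for all $x,x'\in K$.
\begin{description}
\item[TC tangential cone condition]
$$\|F(x)-F(x')-T(x-x')\|\le c_T\|T(x-x')\| .$$
\item[AF range invariance] There is a linear operator $R(x,x')$ on $X$ such that
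$$F(x)-F(x')=TR(x,x')(x-x'),\qquad \|I-R(x,x')\|\le c_T .$$
\end{description}
Note that {\bf AF} holds for $F(x)=T(x+g(x))$ whenever $g$ is $c_T$-Lipschitz in $X$. Indeed, take for $R-I$ the rank one operator which maps $x-x'$ to $g(x)-g(x')$ and vanishes on the orthogonal complement of $x-x'$.

A \emph{loss} is a seminorm $\ell$, defined on a linear space containing $K$ and bounded on $K$. It may be a Sobolev norm, the uniform norm, or the absolute value of a linear functional. The minimax risk in model \eqref{model} is
$$\Risk_n(F)=\inf_{\hat x}\ \sup_{x_0\in K}\E\,\ell(\hat x-x_0).$$
We allow any real $n>0$ and randomized estimators. As noise can always be added to the data, $\Risk_n(F)$ is nonincreasing in $n$.

\subsection{Entropy and moduli of continuity}
A set is $\delta$-separated if its points are at mutual distance at least $\delta$. Let $M(\delta)$ be the largest cardinality of a $\delta/2$-separated subset of $\{u\in TK:\|u\|\le\delta\}$, and set
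$$\delta_n=\sup\{\delta>0:\ n\delta^2\le \log M(\delta)\}.$$
This is the usual local entropy expression of the minimax rate for estimating $Tx_0$ in the linear model, see \cite{Bi,Ney}. By scaling, $M$ is nonincreasing. Let $\Delta=\sup_K\|Tx\|$. Looking at a segment gives $M(\delta)\ge5$ for $\delta<\Delta$, while $M(\delta)=1$ for $\delta>4\Delta$. Hence $0<\delta_n\le4\Delta$.

Let $N$ be either $\|T\cdot\|$ or the norm of $X$, and define
$$\omega_N(r)=\sup\{\ell(h):\ h\in K,\ N(h)\le r\}.$$
We write $\omega$ in the first case and $\omega_X$ in the second. By {\bf PS},
\begin{equation}\label{scale}
\omega_N(tr)\le\max(1,t)\,\omega_N(r)\qquad (t,r>0).
\end{equation}
Since $(x-x')/2\in K$ for $x,x'\in K$, it follows that
\begin{equation}\label{stab}
\ell(x-x')\le \omega_N(r)\Big(2+\frac{N(x-x')}{r}\Big).
\end{equation}

\subsection{Rates of convergence in the sequence model}\label{srates}
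Explicit rates will be given in the following case.
\begin{description}
\item[IP ill posedness] $X=Y=\ell^2$ and $Tx=(i^{-p}x_i)_{i\ge1}$ for some $p>0$.
\end{description}
Call $x_{[j]}=(x_i)_{2^j\le i<2^{j+1}}$ the level $j$ of $x$. For $1\le q\le2$ and $s'=s+1/2-1/q>0$, consider the Besov body
$$K^s_q=\{x:\ \|x_{[j]}\|_{\ell^q}\le 2^{-js'}\ \text{ for all } j\ge0\}.$$
The set $K_2^s$ describes signals which are approximated within $O(d^{-s})$ by their first $d$ coefficients, so it is the natural class for ordered selection. For $q<2$ the signals are sparse and call for non ordered selection. Under {\bf IP}, the sign $\asymp$ hides constants depending on $s,p,q$.

The set $TK_q^s$ lies in $K_q^{s+p}$, whose metric entropy at scale $\delta$ is $O(\delta^{-1/(s+p)})$ by the Birman--Solomyak theorem \cite{ET}. It contains the Euclidean ball of radius $2^{-p}2^{-j(s+p)}$ of level $j$, and a ball of radius $\delta$ in dimension $d$ has a $\delta/2$-separated subset with at least $2^d$ points. Therefore
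\begin{equation}\label{dn}
\delta_n\asymp n^{-\frac{s+p}{2s+2p+1}}\qquad(n\ge1).
\end{equation}
For the loss $\ell(x)=\|x\|$, the minimax rate of the linear problem on $K_q^s$ is, up to a logarithmic factor,
\begin{equation}\label{wvd}
n^{-\min\left(\frac{s}{2s+2p+1},\ \frac{s'}{2s'+2p}\right)},
\end{equation}
and it is attained by thresholding; see \cite{D95,JKPR}.

\subsection{Comments on the assumptions}
Under {\bf TC},
\begin{equation}\label{bilip}
\tfrac12\|T(x-x')\|\le\|F(x)-F(x')\|\le\tfrac32\|T(x-x')\| .
\end{equation}
So a lower bound for $F$ which uses only the Kullback divergences between pairs of parameters also holds for $T$, with $n/4$ in place of $n$. Such a bound cannot reveal any price of nonlinearity.

Neither can linearization. Any derivative of $F$ satisfies $\|F'(x)h\|\ge\frac12\|Th\|$ along $K$, so every linearized experiment is at least as informative as that of $T$ with $n/4$ in place of $n$.

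Our lower bounds describe what can be deduced from {\bf TC} and {\bf AF}. We do not claim that they are attained by any particular differential equation.

\section{Worst case risk}\label{sworst}

\subsection{Tangential cone condition}
Let $\mathcal N$ be a maximal subset of $K$ which is $2\delta_n$-separated for $\|T\cdot\|$. Define the least squares estimator
\begin{equation}\label{lse}
\hat x_n=\arg\min_{x\in\mathcal N}\ \big(\|F(x)\|^2-2\langle y,F(x)\rangle\big).
\end{equation}
It works in the observation space and does not depend on the loss. The next theorem shows that it cannot be improved under {\bf TC}.

\begin{thm}\label{main}
There are universal constants $c,C>0$ for which the following holds.
\begin{enumerate}
\item If $F$ satisfies {\bf TC}, then $\sup_{x_0\in K}\E\,\ell(\hat x_n-x_0)\le C\omega(\delta_n)$ for every loss and every $n$.
\item There is a function $\lambda:X\to[1,1+c_T]$, depending only on $T,K,c_T$, such that $F_*(x)=\lambda(x)Tx$ satisfies {\bf TC} on all of $X$ and
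$$\Risk_n(F_*)\ge c\,c_T\,\omega(\delta_n)\qquad\text{for every loss and every } n .$$
\end{enumerate}
\end{thm}

Thus, for $F_*$, white noise of level $n^{-1/2}$ does as much harm as an adversarial noise of norm $\delta_n$. Nonlinearity is free of charge exactly when the two step bound is already optimal for the linear problem.

\begin{cor}\label{besov}
Assume {\bf IP}, $K=K_q^s$ and $\ell(x)=\|x\|$. For fixed $c_T$ and $n\ge1$,
$$\sup_{F\text{ satisfying }{\bf TC}}\Risk_n(F)\asymp\Risk_n(F_*)\asymp n^{-\frac{s'}{s'+p}\cdot\frac{s+p}{2s+2p+1}} .$$
This is the linear rate \eqref{wvd} if $q=2$. It is slower by a power of $n$ for every $q<2$.
\end{cor}

\begin{proof}
If $h\in K$ and $\|Th\|\le\delta\le1$, then $\|h_{[j]}\|\le\min(2^{-js'},2^{(j+1)p}\delta)$. Summing gives $\omega(\delta)\le C\delta^{s'/(s'+p)}$, and a vector with one nonzero coordinate attains this order. Now use Theorem \ref{main} and \eqref{dn}. For $q<2$ the exponent is smaller than both exponents in \eqref{wvd}, because $s'<s$ and $(s+p)/(2s+2p+1)<1/2$.
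\end{proof}

\begin{rem}
For $s=p=q=1$ the rate is $n^{-2/15}$ instead of $n^{-1/6}$. Up to a logarithm, \eqref{wvd} also bounds the ideal thresholding risk $(\sum_i\min(x_{0,i}^2,i^{2p}/n))^{1/2}$ on $K_q^s$. Hence oracle inequalities for non ordered selection, such as the one given under {\bf AF} in \cite{LL}, have no counterpart under {\bf TC}, even with logarithmic factors.
\end{rem}

\begin{rem}
If $TK$ spans an infinite dimensional space, then $M(\delta)\to\infty$ as $\delta\to0$, so $\sqrt n\,\delta_n\to\infty$. By \eqref{scale}, $\sqrt n\,\Risk_n(F_*)\to\infty$ for every loss which is not identically zero on $K$. For this operator no nontrivial linear functional can be estimated at the parametric rate, however smooth the elements of $K$ are.
\end{rem}

The lower bound rests on the following construction, which we state for both choices of $N$.

\begin{pro}\label{gain}
Let $\mathcal S\subset(0,\infty)$ be a set whose distinct elements differ by a factor of at least $16$. Suppose that for each $r\in\mathcal S$ we have a number $n_r>0$ and a finite set $A_r\subset K$, with $|A_r|\ge2$, such that for all distinct $a,a'\in A_r$
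$$r/4\le N(a)\le r,\qquad N(a-a')\ge r/2,\qquad n_r\|Ta\|^2\le2\log|A_r| .$$
Then there is $\lambda:X\to[1,1+c_T]$ such that $g(x)=(\lambda(x)-1)x$ is $c_T$-Lipschitz for $N$, and $F(x)=\lambda(x)Tx$ satisfies
$$\Risk_n(F)\ge10^{-5}c_T\,\omega_N(r)\qquad\text{for every loss, every } r\in\mathcal S\text{ and every } n\le n_r .$$
\end{pro}

\begin{proof}
There are three steps.
\begin{itemize}
\item \emph{Choice of labels.} Fix $r$ and let $m=|A_r|$. Draw $a$ uniformly from $A_r$, observe $Ta/2+n_r^{-1/2}\xi$, and let $a'$ be a fresh draw from the posterior distribution. Let $L_a$ be the likelihood ratio with respect to pure noise, and $\E_0$ the expectation under pure noise. Then $\E_0L_a^2=\exp(n_r\|Ta\|^2/4)\le m^{1/2}$, so
$$P(a'=a)\le\frac1m\,\E_0\max_aL_a\le\frac1m\Big(\sum_a\E_0L_a^2\Big)^{1/2}\le m^{-1/4}<\frac67 .$$
Independent fair labels $e_a\in\{0,1\}$ distinguish two different points with probability $1/2$. We can therefore fix deterministic labels such that
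\begin{equation}\label{labels}
P(e_a\ne e_{a'})\ge1/14 .
\end{equation}

\item \emph{The gain.} Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/32]$ and to $0$ on $[1/16,\infty)$, with $|\varphi'|\le64$. Set $\eta=c_T/37$ and
$$\lambda(x)=1+\eta\sum_{r\in\mathcal S}\sum_{a\in A_r}e_a\,\varphi\Big(\frac{N(x-a/2)}{r}\Big).$$
The terms with a given $r$ have disjoint supports, contained in $\{r/16\le N\le9r/16\}$, and these shells are disjoint. So $\lambda$ is smooth on $\{N>0\}$, where
$$N(g'(x)v)\le|\lambda(x)-1|\,N(v)+|\lambda'(x)v|\,N(x)\le(\eta+36\eta)N(v)=c_TN(v).$$
Also $N(g(x))\le\eta N(x)$ everywhere. On a segment, $N$ vanishes either identically or at no more than one point. Integrating along segments proves the Lipschitz bound.

\item \emph{The risk.} We may take $n=n_r$. Let $h\in K$ with $N(h)\le r$, and set
$$x_a^\pm=\frac{a/2\pm h/64}{1+\eta e_a}\in K,\qquad a\in A_r .$$
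Since $N(x_a^\pm-a/2)\le r/64+\eta r/2\le r/32$, we have $\lambda(x_a^\pm)=1+\eta e_a$. Hence
$$F(x_a^\pm)=Ta/2\pm Th/64 .$$
For either sign, this is the experiment of the first step up to a known translation. Given the data, $a$ and $a'$ have the same law. The triangle inequality thus gives $2\Risk_n(F)\ge\E\,\ell(x_a^\pm-x_{a'}^\pm)$, and the law of $(a,a')$ does not depend on the sign. Add the two inequalities and use $\ell(v+w)+\ell(v-w)\ge2\ell(w)$. By \eqref{labels},
$$4\Risk_n(F)\ge\frac{2\ell(h)}{64}\,\E\Big|\frac1{1+\eta e_a}-\frac1{1+\eta e_{a'}}\Big|\ge\frac{\ell(h)}{448}\,\frac{\eta}{1+\eta}.$$
It remains to take the supremum over $h$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) follows from Lemma \ref{pred} and \eqref{stab}.

For part (2), take $N=\|T\cdot\|$ and $\mathcal S=\{16^{-j}\Delta:j\ge1\}$. For $r\in\mathcal S$, choose $M(r)\ge5$ points of $K$ whose images realize the definition of $M(r)$. At most one of them has $\|Ta\|<r/4$. Removing it leaves a set $A_r$ with $|A_r|\ge M(r)^{1/2}$. Proposition \ref{gain} applies with $n_r=r^{-2}\log M(r)$, and the Lipschitz bound on $g$ is exactly {\bf TC}.

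Given $n$, there is $r\in\mathcal S$ with $\delta_n/64\le r<\delta_n$, because $\delta_n\le4\Delta$. As $M$ is nonincreasing, $n\le n_r$. Finally $\omega(r)\ge\omega(\delta_n)/64$ by \eqref{scale}.
\end{proof}

\begin{rem}
The operator $F_*$ is $C^\infty$ outside the kernel of $T$. For a bounded range of $n$, finitely many radii suffice. Then $F_*$ is $C^\infty$ on $X$ and $F_*'(0)=T$.
\end{rem}

\subsection{Range invariance}
Under {\bf AF} the nonlinearity is controlled in the solution space. Accordingly, the norm of $X$ takes over the role of the prediction norm.

\begin{thm}\label{range}
Assume {\bf IP} and $K=K_2^s$, and let $r_n=n^{-s/(2s+2p+1)}$. There are $c,C>0$, depending only on $s$ and $p$, for which the following holds.
\begin{enumerate}
\item If $F$ satisfies {\bf AF}, then $\Risk_n(F)\le C\omega_X(r_n)$ for every loss and every $n\ge1$.
\item There is an operator $F$ satisfying {\bf AF} on all of $X$ such that $\Risk_n(F)\ge c\,c_T\,\omega_X(r_n)$ for every loss and every $n\ge1$.
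\end{enumerate}
\end{thm}

\begin{proof}
Let $\Pi$ be the projection on the first $d=\lceil n^{1/(2s+2p+1)}\rceil$ coordinates. Let $\hat x$ minimize $\|T^{-1}\Pi(y-F(x))\|$ over the compact set $K$, and put $h=\hat x-x_0$. Then $\|\Pi R(\hat x,x_0)h\|\le2n^{-1/2}\|T^{-1}\Pi\xi\|$, whence
$$(1-c_T)\|h\|\le\|(I-\Pi)h\|+2n^{-1/2}\|T^{-1}\Pi\xi\| .$$
The expectation of the right hand side is at most $C(d^{-s}+n^{-1/2}d^{p+1/2})\le Cr_n$. So (1) follows from \eqref{stab}.

For (2), take for $N$ the norm of $X$. Let $\mathcal S$ consist of the numbers $r=2^{-js}$, where $j$ is a positive multiple of $\lceil4/s\rceil$. The ball of radius $r$ of level $j$ lies in $K$ and has an $r/2$-separated subset with at least $2^{2^j}$ points. Remove the point of norm less than $r/4$, if there is one, to get $A_r$. Since $\|Ta\|\le2^{-j(s+p)}$ on $A_r$, Proposition \ref{gain} applies with $n_r=2^{j(2s+2p+1)}\log2$. The largest $r\in\mathcal S$ with $n_r\ge n$ is of order $r_n$.
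\end{proof}

\begin{rem}
The table gives the exponent $e$ of the rate $n^{-e}$ on $K_2^s$ for three losses. The last one is the value at $0$ of a cosine series, and requires $s>1/2$.
$$
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c}
\ell(x)&\text{linear problem}&\text{worst case under {\bf TC}}&\text{worst case under {\bf AF}}\\ \hline
\|x\|&\frac{s}{2s+2p+1}&\frac{s}{2s+2p+1}&\frac{s}{2s+2p+1}\\
|x_1|&\frac12&\frac{s+p}{2s+2p+1}&\frac{s}{2s+2p+1}\\
|\sum_ix_i|&\frac{s-1/2}{2s+2p}&\frac{s-1/2}{2s+2p+1}&\frac{s-1/2}{2s+2p+1}
\end{array}
$$
Indeed, for $\delta\le1$, both moduli equal $\delta$ in the second line. In the third, level $j$ contributes at most $2^{j/2}\|h_{[j]}\|$, with equality for a constant vector. This gives $\omega(\delta)\asymp\delta^{(s-1/2)/(s+p)}$ and $\omega_X(\delta)\asymp\delta^{(s-1/2)/s}$. The linear rates in these two lines are $\omega(n^{-1/2})$, by \cite{D94}. The first line is the situation of \cite{LL}.
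\end{rem}

\section{Quadratic operators}\label{squad}

The gain $\lambda$ is a sum of exponentially many bumps, while the operators met in applications are often analytic. One could hope that such regularity, together with both {\bf TC} and {\bf AF}, restores the linear rates. The next theorem shows that at most a logarithmic factor is gained.

\begin{thm}\label{quad}
Assume {\bf IP} and $K=K_2^s$. There is a bilinear map $\mathcal B$ on the span of $K$ such that
$$F_2(x)=Tx+\mathcal B(x,x)$$
satisfies {\bf TC} and {\bf AF}, and
$$\Risk_n(F_2)\ge c\,(\log n)^{-A}\,\omega(\delta_n)\qquad\text{for every loss and every } n\ge2 .$$
The constants $c,A>0$ depend only on $s,p,c_T$. If $s\le p$, then $F_2$ extends to a continuous polynomial from $X$ to $Y$.
\end{thm}

The range $s\le p$ corresponds to the source conditions used in \cite{LL}.

The idea is that the inverse of a quadratic map can have a very high degree. We let each frequency block feed a higher one through a random quadratic map, and choose parameters for which all these contributions cancel in the data. Each step squares the correlation between two inputs. After about $\log\log n$ steps the output is unpredictable from the data, and it can be used to conceal a sign. Each step costs a constant factor in amplitude, which accounts for the power of $\log n$. We do not know whether this factor is necessary.

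Recursions for correlations through random layers are familiar from neural networks \cite{DFS}, and circuits made of quadratic interactions between scales appear in \cite{Tao}. The concealment is proved by the $\chi^2$ method for mixtures \cite{IS}.

\begin{proof}
We proceed in five steps. Put $\beta=s+p$.

\medskip\noindent$\bullet$ \emph{Coordinates.} We work with $u=Tx$, and write $\ell(u)$ for $\ell(T^{-1}u)$. Regroup the coordinates of $u$ into consecutive blocks $u_j$, $j\ge0$, of length $5(2^{j+1}+1)$. Split each block into five \emph{channels},
$$u_j=(u_j^\alpha)_{\alpha\in\mathbb Z/5\mathbb Z},\qquad u_j^\alpha=(a_j^\alpha,z_j^\alpha,t_j^\alpha)\in\R^{2^j}\times\R^{2^j}\times\R .$$
Define
$$\|u\|_\vartheta^2=\sum_j4^{j\vartheta}\|u_j\|^2,\qquad\|u\|_*=\sup_j2^{j\beta}\|u_j\| .$$
The indices in block $j$ are of order $2^j$. Hence $\|u\|_0=\|Tx\|$, $\|u\|_p\asymp\|x\|$, and there are $\rho>0$ and $C_0\ge1$, depending only on $s$ and $p$, such that
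\begin{equation}\label{incl}
\{\|u\|_*\le4\rho\}\subset TK\subset\{\|u\|_*\le C_0\rho\}.
\end{equation}
Set $b_j=\rho2^{-j\beta}$.

\medskip\noindent$\bullet$ \emph{The operator.} Let $m\ge3$ be an integer, to be chosen below, such that $\theta=2^{-m\beta}\le1/8$. Note that $b_{j+m}=\theta b_j$. Let
$$B_j:\R^{2^j}\times\R^{2^j}\to\R^{2^{j+m}},\qquad j\ge0,$$
be independent random bilinear maps with independent $\mathcal N(0,2^{-j-m})$ coefficients. By Lemma \ref{tensor}, $\sup_j\|B_j\|\le4$ with probability at least $1-\sum_{j\ge0}e^{-4\cdot2^j}>0$. We fix a realization which has this property and satisfies the almost sure conclusion of Lemma \ref{cascade}.

Let $\Lambda_j$ multiply block $i$ by $\min(1,b_j/b_i)$, for every $i$. Define two quadratic maps by
\begin{align*}
Q_1(u)_{j+m}^\alpha&=\frac{b_{j+m}}{b_j^2}\Big(B_j(a_j^\alpha,a_j^\alpha),\ 0,\ \langle a_j^\alpha,z_j^\alpha\rangle\Big),\\
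Q_2(u)_i^{\alpha+3}&=\theta\sum_{j\ge1}\frac{t_j^\alpha}{j^2b_j}\,(\Lambda_ju)_i^{\alpha+1},
\end{align*}
the first $m$ blocks of $Q_1(u)$ being zero. Our operator is
$$F_2(x)=u-Q_1(u)-Q_2(u),\qquad u=Tx .$$

\medskip\noindent$\bullet$ \emph{Conditions {\bf TC} and {\bf AF}.} Write $Q_1(u,v)$ and $Q_2(u,v)$ for the associated symmetric bilinear maps, and let $\vartheta\in\{0,p\}$. In this step $C$ depends only on $s$ and $p$. Block $j+m$ of $Q_1(u,v)$ has norm at most $C\theta\|u\|_*\|v_j\|$, so
$$\|Q_1(u,v)\|_\vartheta\le C\,2^{m\vartheta}\theta\,\|u\|_*\|v\|_\vartheta\le C\,2^{-ms}\|u\|_*\|v\|_\vartheta .$$
We have $\|\Lambda_jv\|_\vartheta\le\|v\|_\vartheta$ and, since $0\le\vartheta<\beta$,
$$\|\Lambda_ju\|_\vartheta^2\le C\|u\|_*^2\sum_i4^{i\vartheta}\min(b_i,b_j)^2\le Cj\,4^{j\vartheta}b_j^2\,\|u\|_*^2\qquad(j\ge1).$$
Moreover $|t_j^\alpha(u)|\le Cb_j\|u\|_*$ and $|t_j^\alpha(v)|\le2^{-j\vartheta}\|v\|_\vartheta$. Therefore
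$$\|Q_2(u,v)\|_\vartheta\le C\theta\sum_{j\ge1}j^{-3/2}\,\|u\|_*\|v\|_\vartheta .$$
Let $Q=Q_1+Q_2$. As $Q(u)-Q(u')=Q(u+u',u-u')$, the map $Q$ is $C2^{-ms}$-Lipschitz on $TK$ for both norms. We choose $m$ large enough in terms of $s,p,c_T$. Then the case $\vartheta=0$ gives {\bf TC}, and the case $\vartheta=p$ gives {\bf AF}, with $g(x)=-T^{-1}Q(Tx)$.

If $s\le p$, then $\|Q_1(u)\|_0\le C\sum_j2^{j\beta}\|u_j\|^2\le C\|u\|_p^2$. The same bound holds for $Q_2$, because $|t_j^\alpha|/b_j\le C2^{js}\|u\|_p$ and $\|\Lambda_ju\|_0\le2^{-jp}\|u\|_p$. This proves the last assertion of the theorem.

\medskip\noindent$\bullet$ \emph{A hidden sign.} For a large integer $J$, set
$$d=2^J,\qquad\sigma=\frac{4b_J}{\sqrt d},\qquad L=\lceil\log_2J\rceil+1,\qquad L'=\lceil J/4\rceil>L,$$
and let $j_l=J+lm$ and $k=j_{L+1}$. Draw $v_0$ uniformly from $\{\pm d^{-1/2}\}^d$ and define
\begin{equation}\label{chain}
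v_l=B_{j_{l-1}}(v_{l-1},v_{l-1}),\qquad\gamma_l=\frac{\|v_l\|}{\|v_{l-1}\|^2},\qquad\zeta=\frac{v_L}{\|v_{L-1}\|^2}.
\end{equation}
Let $\Omega_J$ be the event that $|\log\gamma_l|\le J/\sqrt d$ for $1\le l\le L'$. On this event $|\log\|v_l\||\le(2^l-1)J/\sqrt d$, by induction. Since $\|\zeta\|=\gamma_L$ and $\langle v_L,\zeta\rangle=\gamma_L\|v_L\|$, we get on $\Omega_J$, for large $J$,
\begin{equation}\label{norms}
\max_{l\le L'}\|v_l\|\le2,\qquad\|\zeta\|\le2,\qquad|1-\langle v_L,\zeta\rangle|\le2^{L+1}J/\sqrt d .
\end{equation}

Fix a channel $\alpha$. For $\eps=\pm1$, let $U^\eps$ be the vector whose only nonzero entries are
$$a^\alpha_{j_l}=b_{j_l}v_l\quad(0\le l<L'),\qquad z^\alpha_{j_L}=\eps\,b_{j_L}\zeta,\qquad t^\alpha_k=\eps\,b_k .$$
By \eqref{chain}, everything cancels in $U^\eps-Q_1(U^\eps)$ except the four entries
$$a^\alpha_J=b_Jv_0,\qquad z^\alpha_{j_L}=\eps\,b_{j_L}\zeta,\qquad t^\alpha_k=\eps\,b_k\big(1-\langle v_L,\zeta\rangle\big),\qquad a^\alpha_{j_{L'}}=-b_{j_{L'}}v_{L'} .$$
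On $\Omega_J$ the last two are negligible compared with $\sigma$. Indeed, by \eqref{norms} and $\theta\le1/8$, their norms are at most
$$\sigma J(2\theta)^L\le\sigma/J\qquad\text{and}\qquad\sigma\sqrt d\,\theta^{L'}\le\sigma2^{-J/4}.$$

Now draw $v_0$ conditionally on $\Omega_J$, and let $y^\eps=U^\eps-Q_1(U^\eps)+\sigma\xi$. Deleting the last two entries changes the law of $y^\eps$ by at most $1/J+2^{-J/4}$ in total variation. Removing the conditioning then changes it by at most the probability of $\Omega_J^c$. What is left is the experiment of Lemma \ref{cascade}, together with independent pure noise.

By that lemma, the total variation distance between the laws of $y^+$ and $y^-$ is at most $1/2$ for all $J\ge J_0$. Here $J_0$ does not depend on $\alpha$ or on the loss. For such $J$ we can couple $(U^+,y^+)$ and $(U^-,y^-)$ so that
\begin{equation}\label{couple}
P(y^+=y^-)\ge1/2 .
\end{equation}

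\medskip\noindent$\bullet$ \emph{The risk.} Let $\ell$ be any loss, and let $h\in TK$ with $\|h\|\le b_k$. The restrictions of $h$ to the five channels belong to $TK$. One of them, say $h'$, has $\ell(h')\ge\ell(h)/5$. Choose $\alpha$ so that $h'$ lies in channel $\alpha+3$. By \eqref{incl}, $\|h'_i\|\le C_0\min(b_i,b_k)$. Define a vector $w$, supported in channel $\alpha+1$, and a vector $h^*$ by
$$w_i^{\alpha+1}=\frac{(h')_i^{\alpha+3}}{C_0\min(1,b_k/b_i)},\qquad h^*=\frac{\theta}{C_0k^2}\,h' .$$
Then $\|w_i\|\le b_i$ and $\|h^*_i\|\le b_i$. Consider the random parameter
$$u^\eps=U^\eps+w+\eps h^* .$$
By \eqref{norms}, its block $i$ has norm at most $\sqrt{11}\,b_i$. So $u^\eps\in TK$ by \eqref{incl}.

Only the channels $\alpha$, $\alpha+1$ and $\alpha+3$ are occupied, and modulo $5$ the only consecutive pair among them is $(\alpha,\alpha+1)$. Hence $Q_2(u^\eps)=\eps h^*$. The map $Q_1$ is even and acts on each channel separately. Consequently
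$$F_2(T^{-1}u^\eps)=U^\eps-Q_1(U^\eps)+\big[w-Q_1(w)-Q_1(h^*)\big].$$
The bracket is deterministic and does not depend on $\eps$. For $n=n_J:=\sigma^{-2}$, the observation is therefore $y^\eps$ up to a known translation. On the event $\{y^+=y^-\}$ an estimator takes the same value in both experiments, so
$$2\Risk_{n_J}(F_2)\ge\E\big[\mathbf 1_{\{y^+=y^-\}}\,\ell(U^+-U^-+2h^*)\big].$$
Replacing $h$ by $-h$ changes $h^*$ into $-h^*$ and leaves the coupling unchanged. Adding the two inequalities and using \eqref{couple} gives $\Risk_{n_J}(F_2)\ge\ell(h^*)/2$. Taking the supremum over $h$, and then using \eqref{scale},
$$\Risk_{n_J}(F_2)\ge\frac{\theta\,\omega(b_k)}{10\,C_0k^2}\ge\frac{\theta^{L+2}}{10\,C_0k^2}\,\omega(b_J)\ge c\,J^{-m\beta-2}\,\omega(b_J).$$

Finally, given $n\ge2$, take the least $J\ge J_0$ with $n_J\ge n$. Since $n_J\asymp2^{J(2\beta+1)}$, we have $J\le C\log n$, and $b_J\ge c\,\delta_n$ by \eqref{dn}. The theorem follows with $A=m\beta+2$.
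\end{proof}

\section{Appendix}\label{sapp}

The first lemma is the classical bound for least squares on a net.

\begin{lem}\label{pred}
Under {\bf TC}, the estimator \eqref{lse} satisfies $\E\|T(\hat x_n-x_0)\|\le C\delta_n$ for all $x_0\in K$, with a universal constant $C$.
\end{lem}

\begin{proof}
Let $\delta=2\delta_n$. The claim is obvious if $\delta\ge\Delta$, so assume $\delta<\Delta$. Then $n\delta^2>\log M(\delta)>1$.

For $u\in TK$ and $r>0$, the map $v\mapsto(v-u)/2$ shows that an $r$-separated subset of $TK$ within distance $2r$ of $u$ has at most $M(r)$ points. In particular, this part of $TK$ is covered by $M(r)$ balls of radius $r$ centered in $TK$. By induction on $i\ge1$, at most $M(\delta)^i$ points of $T\mathcal N$ lie within distance $2^i\delta$ of $u$.

Choose $\bar x\in\mathcal N$ with $\|T(\bar x-x_0)\|\le\delta$. Let $x\in\mathcal N$ satisfy $\|T(x-\bar x)\|\ge12\delta$, and put $D=\|F(x)-F(\bar x)\|$. By \eqref{bilip}, $D\ge6\delta$ and $\|F(\bar x)-F(x_0)\|\le3\delta/2$. If $\hat x_n=x$, then
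$$2n^{-1/2}\langle\xi,F(x)-F(\bar x)\rangle\ge\|F(x)-F(x_0)\|^2-\|F(\bar x)-F(x_0)\|^2\ge D^2-3\delta D\ge D^2/2 .$$
This event has probability at most $\exp(-nD^2/32)\le\exp(-n\|T(x-\bar x)\|^2/128)$. Thus, for $i\ge6$,
$$P\big(2^i\delta<\|T(\hat x_n-\bar x)\|\le2^{i+1}\delta\big)\le\exp\big(n\delta^2(i+1-4^i/128)\big)\le\exp(-4^i/256).$$
Multiplying by $2^{i+1}\delta$ and summing over $i$ gives the result.
\end{proof}

The second lemma is a standard estimate for Gaussian tensors.

\begin{lem}\label{tensor}
Let $d\le d'$, and let $B:\R^d\times\R^d\to\R^{d'}$ be bilinear with independent $\mathcal N(0,1/d')$ coefficients. Then $\|B\|=\sup_{\|a\|=\|b\|=1}\|B(a,b)\|$ satisfies $P(\|B\|>4)\le e^{-d'/2}$.
\end{lem}

\begin{proof}
Unit vectors satisfy $\|a\otimes b-a'\otimes b'\|^2\le\|a-a'\|^2+\|b-b'\|^2$. Applying this twice, the Sudakov--Fernique inequality gives $\E\|B\|\le(2\sqrt d+\sqrt{d'})/\sqrt{d'}\le3$. The norm is a $1$-Lipschitz function of the coefficients, so Gaussian concentration concludes.
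\end{proof}

The last lemma shows that the recursion \eqref{chain} conceals the sign. We keep the notation of Section \ref{squad} and regard $B=(B_j)$ as random again. Let $P_J^\eps$ be the conditional law, given $B$, of
$$(y_0,y_1)=\big(b_Jv_0+\sigma\xi_0,\ \eps\,b_{j_L}\zeta+\sigma\xi_1\big),$$
where $v_0$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\xi_0,\xi_1$ are independent standard Gaussian vectors.

\begin{lem}\label{cascade}
For almost every $B$, both $P(\Omega_J^c\mid B)$ and $\|P_J^+-P_J^-\|_{TV}$ tend to $0$ as $J\to\infty$.
\end{lem}

\begin{proof}
Constants are universal in this proof, and $J$ is large. Given $v_{l-1}$, the vector $v_l/\|v_{l-1}\|^2$ has $2^{j_l}\ge d$ independent $\mathcal N(0,2^{-j_l})$ coordinates. In particular no $v_l$ vanishes, almost surely. Bernstein's inequality gives $P(\Omega_J^c)\le CJe^{-cJ^2}$. This is summable, which proves the first claim.

\medskip\noindent$\bullet$ \emph{Reduction to a correlation.} Put $d'=2^{j_L}$ and $\tau=b_{j_L}^2/(d'\sigma^2)$, so that $d'\tau=\theta^{2L}d/16$. Let $P_J^0$ be the product of the law of $y_0$ and of $\mathcal N(0,\sigma^2(1+\tau)I_{d'})$. It depends neither on $B$ nor on $\eps$.

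Let $v_0,v_0'$ be two independent draws from the posterior distribution given $y_0$. This pair is independent of $B$. Run \eqref{chain} from both, with the same $B$, and let $S_l$ be the cosine of the angle between $v_l$ and $v_l'$. Given the previous steps, the pairs of corresponding coordinates of
$$v_l/\|v_{l-1}\|^2\qquad\text{and}\qquad v_l'/\|v_{l-1}'\|^2$$
are independent and centered Gaussian, with variances $2^{-j_l}$ and correlation $S_{l-1}^2$.

Let $\kappa=\tau/(1+\tau)$, and let $(H_i)$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $\mathcal N(\sqrt\kappa\,g,1-\kappa)$ with respect to $\mathcal N(0,1)$ is $\sum_i\kappa^{i/2}H_i(g)H_i(\cdot)$. Expanding the square of the likelihood ratio and integrating out $y_1$ gives
$$1+\chi^2(P_J^\eps,P_J^0)=\E\Big[\prod_{r=1}^{d'}\sum_{i\ge0}\kappa^iH_i(\sqrt{d'}\zeta_r)H_i(\sqrt{d'}\zeta'_r)\ \Big|\ B\Big].$$
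For standard Gaussian variables $g,g'$ with correlation $S^2$, we have $\E H_i(g)H_i(g')=S^{2i}$. Also $(1-\kappa S^2)^{-1}\le1+\tau S^2$ for $|S|\le1$. Averaging over $B$ therefore yields
\begin{equation}\label{chi}
1+\E\chi^2(P_J^\eps,P_J^0)=\E(1-\kappa S_{L-1}^2)^{-d'}\le\E\exp\big(\theta^{2L}dS_{L-1}^2/16\big).
\end{equation}

\medskip\noindent$\bullet$ \emph{Decay of the correlation.} Each sign in $v_0$ is observed with signal to noise ratio $\mu=b_J/(\sigma\sqrt d)=1/4$. So $S_0$ is an average of $d$ independent signs and, with $g$ standard Gaussian,
$$0\le\E S_0=\E\tanh^2(\mu^2+\mu g)\le\mu^2+\mu^4\le1/8 .$$
Let $V$ be the largest of the $L$ variables $|S_0-\E S_0|$ and $|S_l-S_{l-1}^2|$, $1\le l<L$. Each of them is at most $2$, and exceeds $t$ with probability at most $Ce^{-cdt^2}$. For the first one this is Hoeffding's inequality. For the others, apply Bernstein's inequality, conditionally on the previous steps, to the scalar product and the two squared norms which define the cosine. Integrating the tails gives $\E\exp(c'dV^2)\le CL$.

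If $V<1/8$, we claim that
$$|S_l|\le\max(2V,\,2^{-2^l-1})\qquad(0\le l<L).$$
This holds for $l=0$, since $|S_0|\le1/4$. It propagates because $|S_{l+1}|\le\max(2V,2S_l^2)$ and $8V^2\le V$. If $V\ge1/8$, then trivially $|S_l|\le8V$. As $2^{L-1}\ge J$, we get $|S_{L-1}|\le\max(8V,1/d)$ in both cases. Hence
$$\E\exp(c''dS_{L-1}^2)\le CL .$$

Since $\theta^{2L}\le J^{-6}$, Jensen's inequality and \eqref{chi} give
$$\E\chi^2(P_J^\eps,P_J^0)\le(CL)^{CJ^{-6}}-1\le CJ^{-5}.$$
This is summable. So, almost surely, $\chi^2(P_J^\eps,P_J^0)\to0$ for both signs, and the second claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHM} F. Bauer, T. Hohage and A. Munk. Iteratively regularized Gauss--Newton method for nonlinear inverse problems with random noise. \emph{SIAM J. Numer. Anal.} 47, 2009.

\bibitem{BR} P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser. A} 50, 1988.

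\bibitem{Bi} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.

\bibitem{DFS} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{Adv. Neural Inf. Process. Syst.} 29, 2016.

\bibitem{D94} D. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.

\bibitem{D95} D. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.

\bibitem{ET} D. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72, 1995.

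\bibitem{HM} T. Hohage and P. Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. \emph{Inverse Problems} 35, 2019.

\bibitem{HP} T. Hohage and M. Pricop. Nonlinear Tikhonov regularization in Hilbert scales for inverse boundary value problems with random noise. \emph{Inverse Probl. Imaging} 2, 2008.

\bibitem{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\bibitem{JKPR} I. Johnstone, G. Kerkyacharian, D. Picard and M. Raimondo. Wavelet deconvolution in a periodic setting. \emph{J. R. Stat. Soc. Ser. B} 66, 2004.

\bibitem{KNS} B. Kaltenbacher, A. Neubauer and O. Scherzer. \emph{Iterative Regularization Methods for Nonlinear Ill-Posed Problems}. De Gruyter, 2008.

\bibitem{KSV} G. Koers, B. Szab\'o and A. van der Vaart. Linear methods for non-linear inverse problems. arXiv:2411.19797.

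\bibitem{KL} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem{LCH} Y. Liu, X. Chang and Q. Hu. Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.

\bibitem{LL} J.-M. Loubes and C. Lude\~na. Penalized estimators for nonlinear inverse problems. arXiv preprint, February 2005.

\bibitem{Ne} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour 1998)}, Lecture Notes in Math. 1738. Springer, 2000.

\bibitem{Ney} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{Ni} R. Nickl. \emph{Bayesian Non-linear Statistical Inverse Problems}. EMS Press, 2023.

\bibitem{NGW} R. Nickl, S. van de Geer and S. Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.

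\bibitem{RBHR} A. Rastogi, T. Bubba, T. Helin and L. Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468.

\bibitem{RS} K. Ray and J. Schmidt-Hieber. Minimax theory for a class of non-linear statistical inverse problems. arXiv:1512.00218.

\bibitem{Tao} T. Tao. Finite time blowup for an averaged three-dimensional Navier--Stokes equation. \emph{J. Amer. Math. Soc.} 29, 2016.

\end{thebibliography}

\end{document}
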